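# Global and mesh-independent superlinear convergence of a semi-smooth Newton method for linear-quadratic control with affine constraints and Sobolev costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear-quadratic control problems with a compact control-to-state operator and pointwise constraints $Cu\le\psi$ are studied. The constant matrix $C$ is arbitrary, and the control cost is the square of any Hilbert norm equivalent to that of $H^s$, $0\le s\le 1$. A damped semi-smooth Newton method with exact projections onto the admissible set is shown to converge globally and superlinearly, without a constraint qualification or strict complementarity. The number of steps that fail to reduce the error by a prescribed factor is bounded independently of $\psi$, the targets and the initial guess. For $H^1$ costs and stable discretizations with piecewise linear controls on shape regular meshes, the bound is also independent of the mesh. An example shows that it cannot be uniform in the angle between the constraints.

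**Keywords:** optimal control, affine control constraints, semi-smooth Newton methods, mesh independence, vector-valued obstacle problems.

## 1. Introduction

Semi-smooth Newton methods are a standard tool for control constrained problems governed by partial differential equations. In practice they converge fast, and their iteration numbers hardly depend on the mesh or the initial guess. For box constraints and $L^2$ control costs, local superlinear convergence in function space was proved by Hintermüller, Ito and Kunisch (2002) and Ulbrich (2002).

De Los Reyes and Kunisch (2009) asked for an equally efficient method for vector-valued controls with affine constraints $Cu\le\psi$. They proved local superlinear convergence of the primal-dual active set strategy when $C$ is surjective and the control cost is weighted to match $C$. They obtained global convergence when, in addition, the cost parameter $\alpha$ is large. Mesh independence and an influence of the angle between the constraints were observed numerically. For $L^2$ costs, polygonal constraints were later treated through the pointwise projection, see Kunisch and Lu (2013).

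If the control cost is a Sobolev norm, the projection onto the admissible set is the solution operator of an obstacle problem, and much less is known. Its directional differentiability goes back to Mignot (1976) and Haraux (1977). G. Wachsmuth (2018) extended the underlying polyhedricity property to linearly independent affine constraints. Christof and Wachsmuth (2023a, 2023b) proved Newton differentiability for scalar unilateral problems, and for the Laplacian with regular, strictly separated bilateral bounds; see also Christof, Peter and Ulbrich (2026). Their approach starts from pointwise convexity of the unilateral solution operator, which is not available for coupled systems. The resulting convergence theorems are local, and mesh independence was demonstrated by experiment.

Superlinear convergence in function space does not by itself give a bound that is uniform in the discretization. Hintermüller and Ulbrich (2004) obtained local mesh-independent linear rates for pointwise complementarity systems under strict complementarity. Hinze and Vierling (2012) and D. Wachsmuth (2025) globalized the method by a line search for the dual functional. They proved transition to superlinear convergence for each fixed problem.

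In this paper we analyze that globalized method for an arbitrary matrix $C$, every $\alpha>0$, and any control norm equivalent to the $H^s$ norm, $0\le s\le1$. The state equation is linear, with a compact solution operator. We prove that for every $\vartheta\in(0,1)$ all but $N(\vartheta)$ iterations are full Newton steps that reduce the error by the factor $\vartheta$. The number $N(\vartheta)$ depends only on $\vartheta$, $C$, $\alpha$, the norm equivalence constant and a bound for the singular values of the solution operator. If these decay algebraically, the errors satisfy

$$\|e_k\|\le\Big(\frac{c}{(\log k)^{\nu}}\Big)^k\|e_0\|$$

with $\nu>0$, uniformly in $\psi$, the targets and the initial guess. For $H^1$ costs, the same constants serve for stable finite element discretizations on all meshes of a shape regular family. To our knowledge this is new even for a scalar control with one bound.

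We count outer iterations and assume that projections and linear systems are computed exactly. For Sobolev costs a projection is an obstacle problem, which does not involve the state equation. Its solution is a separate matter, see Papadopoulos and Hintermüller (2026). Our constants are very large, and we do not claim that the rate is sharp.

The proof rests on a quantitative form of Newton differentiability: around any point, the Newton approximation of the projection is inaccurate on only a bounded number of dyadic scales. Counting exceptional scales through a monotone quantity is the idea of quantitative differentiation, see Cheeger (2012). We combine it with the conformal decomposition of Rockafellar (1969) and with Fourier–Motzkin elimination, see Schrijver (1986). No maximum principle for the control cost is used.

The paper is organized as follows. Section 2 states the problem and the assumptions. In Section 3 the method is introduced and the bound on exceptional scales is proved. Section 4 contains the global convergence theorem and mesh independence. A local result for nonlinear problems is given in Section 5. Section 6 shows that the dependence on $C$ cannot be removed. Two finite dimensional lemmas are proved in the Appendix.

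## 2. Optimal control problem

Let $D$ be a measure space and $X$ a real Hilbert space continuously embedded in $L^2(D)$. We write $\|\cdot\|$ for the norm of $X$ and for the Hilbert product norm of $X^p$. Inequalities, maxima, minima, the absolute value $|w|$ and $w^\pm=\max(\pm w,0)$ are understood componentwise and almost everywhere. We consider

$$\begin{cases}\min\ \frac12\|Su-y_d\|_Y^2+\frac\alpha2\|u-u_d\|_U^2\\ \text{subject to}\\ u\in K:=\{u\in U:\ Cu\le\psi\},\end{cases}\tag{1}$$

where $U=X^m$, $\alpha>0$, $C\in\mathbb R^{l\times m}$, and $\psi:D\to(-\infty,\infty]^l$ is measurable with $K\neq\emptyset$. Further, $Y$ is a Hilbert space, $S\in\mathcal L(U,Y)$ is compact, $y_d\in Y$ and $u_d\in U$.

ASSUMPTION 1 *If $T:\mathbb R^p\to\mathbb R^q$ is Lipschitz continuous for the Euclidean norms, $T(0)=0$ and $\varphi\in X^p$, then $T(\varphi)\in X^q$ and $\|T(\varphi)\|\le\operatorname{Lip}(T)\|\varphi\|$.*

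By Kirszbraun's theorem, a Lipschitz map between subsets of Euclidean spaces extends to the whole space with the same constant. It therefore suffices that $T$ is defined on a set containing $0$ and almost all values of $\varphi$.

The norm $\|\cdot\|$ is only a tool for the analysis. The control cost need only be equivalent to it.

ASSUMPTION 2 *The norm $\|\cdot\|_U$ is induced by an inner product $(\cdot,\cdot)$, and $\kappa^{-1}\|v\|\le\|v\|_U\le\kappa\|v\|$ for all $v\in U$.*

EXAMPLE 1 Assumption 1 holds for $L^2$, and for $H^s$, $0<s<1$, with the Slobodeckij norm on a domain or its boundary. It holds for $H^1(\Omega)$ and $H^1_0(\Omega)$ because $T$ increases the length of each partial derivative by at most the factor $\operatorname{Lip}(T)$. The inner product of $U$ may couple the components and may be nonlocal.

EXAMPLE 2 Let $X$ be the space of continuous piecewise linear functions on a simplicial mesh of $\Omega$, with or without zero boundary values. Let $D$ be the set of nodes, so that constraints and maps $T$ act on nodal values. Assumption 1 holds for

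$$\|\varphi\|^2=\sum_{E}\operatorname{vol}(E)\Big(\sum_{x}\varphi(x)^2+\operatorname{diam}(E)^{-2}\sum_{x,x'}(\varphi(x)-\varphi(x'))^2\Big),$$

where $E$ runs over the elements and $x,x'$ over the vertices of $E$. This norm is equivalent to the $H^1$ norm, with constants depending only on the dimension and the shape regularity.

EXAMPLE 3 For distributed control of the Stokes equations, $Su$ is the velocity generated by the force $u$ and $Y=L^2(\Omega,\mathbb R^n)$. Inhomogeneous data are absorbed in $y_d$. The pointwise admissible sets may be simplices, or polyhedra with degenerate vertices. They may change their combinatorial type with $x$ and may have empty interior.

The set $K$ is closed and convex, so (1) has a unique solution $u^*$. Let $\Pi$ be the projection onto $K$ for $\|\cdot\|_U$ and put $z(\xi)=u_d+\alpha^{-1}S^*\xi$. The optimality condition reads $u^*=\Pi(z(\xi^*))$ with $\xi^*=y_d-Su^*$. Thus $\xi^*$ solves

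$$F(\xi):=\xi-y_d+S\,\Pi(z(\xi))=0.\tag{2}$$

The convex function $\Psi(z)=\max_{v\in K}\{(z,v)-\frac12\|v\|_U^2\}$ has gradient $\Pi$. Hence $F$ is the gradient of the dual functional

$$\Phi(\xi)=\tfrac12\|\xi-y_d\|_Y^2+\alpha\Psi(z(\xi)).$$

## 3. Semi-smooth Newton method

For $u\in K$, the directions that are feasible with both signs form the subspace

$$V_0(u)=\{v\in U:\ |Cv|\le r(\psi-Cu)\text{ for some }r>0\}.$$

Let $V(u)$ be its closure, and $P(u)$ the orthogonal projection onto $V(u)$ for $(\cdot,\cdot)$. For $X=L^2$ and in Example 2,

$$V(u)=\{v:\ (Cv)_i=0\text{ on }\{(Cu)_i=\psi_i\},\ i=1,\dots,l\}.$$

The following is the dual method of Hinze and Vierling (2012) and D. Wachsmuth (2025), with $P$ as the generalized derivative of $\Pi$.

ALGORITHM 1 (DAMPED SEMI-SMOOTH NEWTON METHOD)

1. Choose $\xi_0\in Y$ and set $k=0$.
2. Compute $u_k=\Pi(z(\xi_k))$ and put $G_k=I+\alpha^{-1}SP(u_k)S^*$.
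3. Solve $G_kd_k=-F(\xi_k)$.
4. Take the largest $\tau_k\in\{1,\frac12,\frac14,\dots\}$ with $\Phi(\xi_k+\tau_kd_k)\le\Phi(\xi_k)+\frac{\tau_k}4(F(\xi_k),d_k)_Y$.
5. Set $\xi_{k+1}=\xi_k+\tau_kd_k$, increase $k$ and return to 2.

One has $\xi_k+d_k=y_d-S\tilde u$, where $\tilde u$ minimizes the cost in (1) over $u_k+V(u_k)$. Step 3 is therefore the equality constrained problem of an active set strategy.

For $\mathcal H\subset U$, let $\operatorname{cov}(\mathcal H,\rho)$ be the least number of sets of $\|\cdot\|_U$-diameter at most $\rho$ that cover $\mathcal H$. A dyadic interval is an interval $(2^{j-1},2^j]$ with $j\in\mathbb Z$.

THEOREM 1 *Let Assumptions 1 and 2 hold. There is a constant $c$, depending only on $C$ and $\kappa$, with the following property. Let $z\in U$, $0<\varepsilon\le1$, and let $\mathcal H$ be a relatively compact subset of the unit ball of $U$. Then the set of $t>0$ for which*

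$$\big\|\Pi(z+th)-\Pi(z)-tP(\Pi(z+th))h\big\|_U>\varepsilon t\quad\text{for some }h\in\mathcal H\tag{3}$$

*meets at most $\operatorname{cov}(\mathcal H,\varepsilon^{48}/c)\,\exp(c\,\varepsilon^{-49})$ dyadic intervals.*

In particular, (3) fails for all small $t$. This gives Newton differentiability in the usual sense.

COROLLARY 1 *Let Assumptions 1 and 2 hold, and let $T$ be a compact linear operator from a Banach space $W$ to $U$. Then, for every $z\in U$,*

$$\|\Pi(z+Tw)-\Pi(z)-P(\Pi(z+Tw))Tw\|_U=o(\|w\|_W)\quad\text{as }w\to0.$$

This applies, for instance, to the Lamé system in $H^1_0(\Omega,\mathbb R^n)$ on a bounded domain, with loads in $L^2$ and constraints $Cu\le\psi$ on the displacement.

The rest of this section proves Theorem 1. Here $c$ denotes constants that depend only on $C$ and $\kappa$. Appending the rows of the identity matrix to $C$, with bounds $+\infty$, changes neither $K$ nor $V$. We may therefore assume that $C$ is injective. The first two lemmas are proved in the Appendix.

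LEMMA 1 *There are a finite set $\mathcal G\subset\mathbb R^m$ and Lipschitz functions $\varphi_g:\mathbb R^m\to[0,\infty)$, $g\in\mathcal G$, with $\varphi_g(0)=0$, such that*

$$v=\sum_{g}\varphi_g(v)\,g,\qquad(Cv)^\pm=\sum_g\varphi_g(v)(Cg)^\pm\qquad\text{for all }v\in\mathbb R^m.$$

LEMMA 2 *There are linear forms $\ell_1,\dots,\ell_{n_C}$ on $\mathbb R^l\times\mathbb R^l$ and a Lipschitz map $Q:\mathbb R^l\times\mathbb R^l\to\mathbb R^m$ such that:*

*a) the system $|Cx-w|\le\omega$ has a solution $x$ if and only if $\ell_i(w,\omega)\ge0$ for all $i$;*

*b) in that case $Q(w,\omega)$ is a solution;*

*c) $Q(w,\omega)=0$ whenever $|w|\le\omega$.*

The next lemma says that, up to a remainder of small average, each of many nonnegative functions is covered by its successors.

LEMMA 3 *Let $\varphi_1,\dots,\varphi_k\in X$ be nonnegative with $\|\varphi_a\|\le c_0$. There are $\chi_{ab}\in X$, $a<b$, such that, with $\chi_a=\sum_{b>a}\chi_{ab}$,*

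$$0\le\chi_{ab}\le\varphi_b,\qquad0\le\chi_a\le\varphi_a,$$

*and each of $\chi_{ab}$, $\chi_a$ and $\sum_a(\varphi_a-\chi_a)$ has norm at most $2c_0\sqrt k$.*

*Proof.* Put $M_a=\max(\varphi_a,\dots,\varphi_k)$, $M_{k+1}=0$, and

$$\chi_{ab}=\min(\varphi_a,M_b)-\min(\varphi_a,M_{b+1}).$$

Then $0\le\chi_{ab}\le M_b-M_{b+1}\le\varphi_b$ and $\chi_a=\min(\varphi_a,M_{a+1})$. Hence $\varphi_a-\chi_a=M_a-M_{a+1}$, and these differences sum to $M_1$. Both $M_1$ and $\min(\varphi_a,M_b)$ are 1-Lipschitz functions of $(\varphi_1,\dots,\varphi_k)$. By Assumption 1 their norms are at most $c_0\sqrt k$. ■

Fix $z$, and put $u=\Pi(z)$ and $\lambda=z-u$. For $0<\rho\le\frac12$, a *$\rho$-chain* is a finite sequence of pairs $(t_a,h_a)$ with

$$0<t_{a+1}\le\rho t_a,\qquad\|h_a\|_U\le1,\qquad\|h_a-h_b\|_U\le\rho.$$

Every subsequence of a $\rho$-chain is a $\rho$-chain. Given a chain, define $u_a,\lambda_a,\delta_a,\eta_a$ by

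$$u_a=\Pi(z+t_ah_a)=u+t_a\delta_a,\qquad\lambda_a=z+t_ah_a-u_a=\lambda+t_a\eta_a,$$

and let $P_a=P(u_a)$. The vectors $\lambda$ and $\lambda_a$ are normal to $K$ at $u$ and $u_a$, so $(\lambda,\delta_a)\le0\le(\lambda_a,\delta_a)$. Together with $\delta_a+\eta_a=h_a$, this yields

$$(\eta_a,\delta_a)\ge0,\qquad\|\delta_a\|_U,\ \|\eta_a\|_U\le1,\qquad-(\lambda,\delta_a)\le t_a,\qquad(\lambda_a,\delta_a)\le t_a.\tag{4}$$

The remainder in (3), divided by $t_a$, is $\delta_a-P_ah_a$. It satisfies

$$\|\delta_a-P_ah_a\|_U^2=\|P_a\eta_a\|_U^2+\|(I-P_a)\delta_a\|_U^2.\tag{5}$$

We first extract a subchain along which $\delta_a$ is almost constant. We then estimate the two terms in (5) on average over that subchain.

LEMMA 4 *Let $k\ge2$. Every $k^{-2}$-chain with more than $(k+1)^{k^2}$ members contains at least $k/2$ members any two of which satisfy $\|\delta_a-\delta_b\|_U\le c_1k^{-1/4}$. Here $c_1$ depends only on $C$ and $\kappa$.*

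*Proof.* We use the members with indices $0,\dots,(k+1)^{k^2}$ and put $h=h_0$.

*Step 1: choice of the indices.* For $i<j$ let

$$E_{ij}=\{v\in U:\ u+t_iv\in K,\ -(\lambda,v)\le2t_j\}.$$

This set is closed and convex and contains $0$. Let $p_{ij}$ be the projection of $h$ onto $kE_{ij}$, and $r_{ij}=h-p_{ij}$. Both vectors have norm at most one, and $(r_{ij},p_{ij})\ge0$. From $(r_{ij},kv-p_{ij})\le0$ we get

$$(r_{ij},v)\le1/k\qquad\text{for }v\in E_{ij}.\tag{6}$$

If $[i',j']\subset[i,j]$, then $E_{ij}\subset E_{i'j'}$, and therefore

$$\|r_{ij}-r_{i'j'}\|_U^2\le\|r_{ij}\|_U^2-\|r_{i'j'}\|_U^2.\tag{7}$$

Divide $[0,(k+1)^{k^2}]$ into $k+1$ equal intervals. If the right-hand side of (7) exceeds $k^{-2}$ for one of them, pass to that interval and repeat. Since $0\le\|r_{ij}\|_U^2\le1$, this happens fewer than $k^2$ times. The procedure thus stops at an interval whose subdivision points are integers. Relabel these points as $0,\dots,k+1$, and write $p=p_{0,k+1}$, $r=r_{0,k+1}$. Then

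$$\|r-r_{a,a+1}\|_U\le1/k,\qquad a=0,\dots,k.\tag{8}$$

*Step 2: estimate of $(r,\delta_a)$.* Fix $g\in\mathcal G$ and let $\varphi_a=\varphi_g(\delta_a)$ for $1\le a\le k$. Then $\|\varphi_a\|\le c$.

Let $\chi\in X$ satisfy $0\le\chi\le\varphi_a$. By Lemma 1, both $C(\chi g)$ and $C(\delta_a-\chi g)$ are bounded above by $(C\delta_a)^+\le(\psi-Cu)/t_a$. Hence $u+t_a\chi g$ and $u+t_a(\delta_a-\chi g)$ belong to $K$. The second inclusion and (4) give

$$-(\lambda,\chi g)\le-(\lambda,\delta_a)\le t_a.$$

For the functions of Lemma 3 we conclude that $u+t_a\chi_ag\in K$ and

$$-(\lambda,\chi_ag)=-\sum_{b>a}(\lambda,\chi_{ab}g)\le\sum_{b>a}t_b\le2t_{a+1}.$$

Thus $\chi_ag\in E_{a,a+1}$. By (6) and (8),

$$(r,\chi_ag)\le\frac{1+\|\chi_ag\|_U}{k}\le\frac c{\sqrt k}.$$

Since $\|\sum_a(\varphi_a-\chi_a)\|\le c\sqrt k$, it follows that $\sum_a(r,\varphi_ag)\le c\sqrt k$. Summation over $g$ gives

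$$\sum_{a=1}^k(r,\delta_a)\le c\sqrt k.\tag{9}$$

*Step 3: conclusion.* Write $p=kv$ with $v\in E_{0,k+1}$, and let $1\le a\le k$. From $(\lambda_a,u+t_0v-u_a)\le0$ and (4) we obtain $(\lambda_a,v)\le t_a^2/t_0$. Consequently

$$(\eta_a,p)=\frac k{t_a}(\lambda_a-\lambda,v)\le k\Big(\frac{t_a}{t_0}+\frac{2t_{k+1}}{t_a}\Big)\le\frac3k.$$

Now $\delta_a-p=(h_a-h)+r-\eta_a$, and both $(r,p)$ and $(\eta_a,\delta_a)$ are nonnegative. Hence

$$\|\delta_a-p\|_U^2\le2k^{-2}+(r,\delta_a)+(\eta_a,p).$$

By (9), $\sum_a\|\delta_a-p\|_U^2\le c\sqrt k$. At least half of the $k$ terms are therefore at most $2c/\sqrt k$. ■

In the next two lemmas $q\ge2$ is an integer, and we suppose that

$$(t_a,h_a)_{a=0}^{q^2+1}\text{ is a }q^{-3}\text{-chain with }\|\delta_a-\delta_b\|_U\le q^{-3}\text{ for all }a,b.\tag{10}$$

Then also $\|\eta_a-\eta_b\|_U\le2q^{-3}$.

LEMMA 5 *If (10) holds, then $\sum_{a=1}^{q^2}\|P_a\eta_a\|_U^2\le cq$.*

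*Proof.* We have $\|P_a\eta_a\|_U\le1$, and $V_0(u_a)$ is dense in $V(u_a)$. It thus suffices to show that $\sum_a(\eta_a,v_a)\le cq$ for arbitrary $v_a\in V_0(u_a)$ with $\|v_a\|_U\le1$.

Fix $g\in\mathcal G$ and apply Lemma 3, with $k=q^2$, to $\varphi_a=\varphi_g(v_a)$. If $\chi\in X$ and $0\le\chi\le\varphi_b$, then $|C(\chi g)|\le|Cv_b|$, so $\chi g\in V_0(u_b)$. Hence $(\lambda_b,\chi g)=0$, that is,

$$-(\lambda,\chi g)=t_b(\eta_b,\chi g).$$

We use this for $\chi_a\le\varphi_a$ and for each $\chi_{ab}\le\varphi_b$:

$$(\eta_a,\chi_ag)=-\frac{(\lambda,\chi_ag)}{t_a}=\sum_{b>a}\frac{t_b}{t_a}(\eta_b,\chi_{ab}g)\le2q^{-3}\cdot cq.$$

Moreover,

$$\sum_a\big(\eta_a,(\varphi_a-\chi_a)g\big)\le\Big(\eta_1,\sum_a(\varphi_a-\chi_a)g\Big)+q^2\cdot2q^{-3}\cdot cq\le cq.$$

Thus $\sum_a(\eta_a,\varphi_ag)\le cq$, and summation over $g$ completes the proof. ■

The second term in (5) needs a different argument. Truncation is not uniformly continuous in $H^1$, so a small error in the constraints cannot always be repaired by a small correction. We construct corrections of which only a few are nonzero at any given point.

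LEMMA 6 *If (10) holds, then $\sum_{a=1}^{q^2}\|(I-P_a)\delta_a\|_U^2\le cq$.*

*Proof.* Put $p=\delta_0$. It suffices to find $v_a\in V_0(u_a)$ with $\sum_a\|v_a-p\|^2\le cq$.

*Step 1: a lower bound for the slack.* For $0\le a<b\le q^2+1$ let

$$v_{ab}=\frac{u_a-u_b}{t_a}=\delta_a-\frac{t_b}{t_a}\delta_b,$$

so that $\|v_{ab}-p\|\le cq^{-3}$. Define elements of $X^l$ by

$$\underline f_a=\min_{b>a}Cv_{ab},\qquad\overline f_a=\max_{b<a}Cv_{ba},\qquad M_a=\max_{b\le a}\underline f_b.$$

Here $0\le a\le q^2$, with $a\ge1$ for $\overline f_a$. After subtraction of $Cp$, each of these is a 1-Lipschitz function of the $O(q^4)$ vectors $C(v_{ab}-p)$. Hence

$$\|\underline f_a-Cp\|+\|\overline f_a-Cp\|+\|M_a-Cp\|\le c/q.\tag{11}$$

Furthermore,

$$\underline f_a\le Cv_{ab}\le\overline f_b\qquad\text{for }a<b.\tag{12}$$

Put $\sigma_a=(\underline f_a)^-+(\overline f_a)^+$. All $u_b$ are feasible, so $\sigma_a\le2(\psi-Cu_a)/t_a$. Therefore

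$$v\in U,\ |Cv|\le5\sigma_a\quad\Longrightarrow\quad v\in V_0(u_a).\tag{13}$$

*Step 2: correction of the single rows.* For $j=1,\dots,q$ let

$$B_j=\{a:\ (j-1)q<a\le jq\},\qquad w_j=M_{(j-1)q}^+-M_{jq}^-.$$

For $a\in B_j$ we have $M_{(j-1)q}\le\overline f_a$ by (12), and $\underline f_a\le M_{jq}$. This gives

$$|w_j|\le\sigma_a\qquad\text{for }a\in B_j.\tag{14}$$

We claim that the numbers $\epsilon_j=\|w_j-Cp\|+1/q$ satisfy

$$\sum_{j=1}^q\epsilon_j^2\le c.\tag{15}$$

On the set of real vectors $(x,y_0,\dots,y_q)$ with $y_0\le\dots\le y_q$, consider the map with components

$$(x+y_{j-1})^--(x+y_j)^-,\qquad j=1,\dots,q.$$

As a function of $x$, the $j$-th component has slope $-1$ on $[-y_j,-y_{j-1}]$ and slope $0$ elsewhere. These intervals do not overlap, so the map is 1-Lipschitz in $x$. It is 2-Lipschitz in $y$.

Apply Assumption 1 to this map, row by row, with $x=Cp$ and $y_j=M_{jq}-Cp$. Its components are then $w_j-M_{(j-1)q}$. Using (11) we find $\sum_j\|w_j-M_{(j-1)q}\|^2\le c$, and (15) follows.

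*Step 3: return to the range of $C$.* The values of $w_j$ need not lie in the range of $C$. Fix $j$, write $w=w_j$, and set for $a\in B_j$

$$\omega_a=(\overline f_a-w)^++(w-\underline f_a)^+.$$

By (11) and (14), $\|\omega_a\|\le c\epsilon_j$ and $\omega_a\le\sigma_a+|w|\le2\sigma_a$. By (12),

$$|Cv_{ab}-w|\le\omega_a+\omega_b\qquad\text{for }a<b\text{ in }B_j.$$

Lemma 2a) gives $\ell_i(w,2\omega_a)+\ell_i(w,2\omega_b)\ge0$. At almost every point of $D$, each form $\ell_i(w,2\omega_a)$ is thus negative for at most one $a\in B_j$. At such a point, the system $|Cx-w|\le2\omega_a$ is solvable for all but at most $n_C$ indices $a\in B_j$.

Define

$$\hat v_a=p+Q(w-Cp,2\omega_a),\qquad\zeta_a=Q(-C\hat v_a,|w|+2\omega_a),\qquad v_a=\hat v_a+\zeta_a.$$

Assumption 1 gives $\|\hat v_a-p\|\le c\epsilon_j$. The system defining $\zeta_a$ always has the solution $-\hat v_a$. By Lemma 2b),

$$|Cv_a|\le|w|+2\omega_a\le5\sigma_a,$$

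and $v_a\in V_0(u_a)$ by (13).

Wherever $|Cx-w|\le2\omega_a$ is solvable, $\hat v_a$ is a solution. There $|C\hat v_a|\le|w|+2\omega_a$, so $\zeta_a=0$ by Lemma 2c). Hence at almost every point at most $n_C$ of the vectors $\zeta_a$, $a\in B_j$, are nonzero.

*Step 4: size of the corrections.* Put $y_a=(w-C\hat v_a,\omega_a)$, so that $\|y_a\|\le c\epsilon_j$. We can write $\zeta_a=T(w,y_a)$, where $T$ is a Lipschitz map depending only on $C$, with $T(0)=0$. Restrict the map

$$\big(w,(y_a)_{a\in B_j}\big)\mapsto\big(T(w,y_a)\big)_{a\in B_j}$$

to those arguments for which at most $n_C$ entries of the image are nonzero. The images of two such arguments differ in at most $2n_C$ entries. The restriction therefore has Lipschitz constant at most $\sqrt{2n_C}\operatorname{Lip}(T)$, independently of $q$. By Assumption 1,

$$\sum_{a\in B_j}\|\zeta_a\|^2\le c\big(\|w\|^2+q\epsilon_j^2\big)\le c(1+q\epsilon_j^2).$$

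The same bound follows for $\sum_{a\in B_j}\|v_a-p\|^2$. Summing over $j$ and using (15) proves the lemma. ■

*Proof* (of Theorem 1). By (5) and Lemmas 5 and 6, every chain satisfying (10) has a member with

$$\|\delta_a-P_ah_a\|_U^2\le c_2/q,$$

where $c_2$ depends only on $C$ and $\kappa$. Let $q\ge2$ be the least integer with $c_2/q\le\varepsilon^2$. Let $k$ be the least integer with $k\ge2q^2+4$ and $c_1k^{-1/4}\le q^{-3}$. Then $k\le c\varepsilon^{-24}$, and $\rho=k^{-2}$ satisfies $\varepsilon^{48}/c\le\rho\le q^{-3}$.

By Lemma 4, every $\rho$-chain with more than $(k+1)^{k^2}$ members contains a chain satisfying (10). A $\rho$-chain all of whose members satisfy the inequality in (3) therefore has at most $(k+1)^{k^2}$ members.

Cover $\mathcal H$ by $\operatorname{cov}(\mathcal H,\rho)$ subsets of diameter at most $\rho$, and fix one of them. Consider finitely many dyadic intervals in each of which (3) holds for some $t$ and some $h$ in this subset. Choose one such pair per interval, order the pairs by decreasing $t$, and keep every $s$-th, where $s=\lceil\log_2(1/\rho)\rceil+1$. The result is a $\rho$-chain. The number of intervals is thus at most $s(k+1)^{k^2}\le\exp(c\varepsilon^{-49})$. ■

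## 4. Global convergence

Let $s_1(S)\ge s_2(S)\ge\dots$ be the singular values of $S:U\to Y$, continued by zeros if the rank is finite.

THEOREM 2 *Let Assumptions 1 and 2 hold, and let $s_j(S)\le\bar s_j$, where $(\bar s_j)$ is a positive nonincreasing sequence tending to zero.*

*a) For every $\vartheta\in(0,1)$ there is a number $N(\vartheta)$, depending only on $\vartheta$, $C$, $\kappa$, $\alpha$ and $(\bar s_j)$, with the following property. For every $\xi_0$, all but at most $N(\vartheta)$ iterations of Algorithm 1 satisfy*

$$\tau_k=1\qquad\text{and}\qquad\|\xi_{k+1}-\xi^*\|_Y\le\vartheta\|\xi_k-\xi^*\|_Y.\tag{16}$$

*In particular, $\xi_k\to\xi^*$ Q-superlinearly.*

*b) If $\bar s_j=\bar s_1j^{-\beta}$ with $\beta>0$, and $\nu=\min(1,\beta)/49$, then*

$$\|u_k-u^*\|_U+\|\xi_k-\xi^*\|_Y\le\Big(\frac c{(\log k)^\nu}\Big)^k\|\xi_0-\xi^*\|_Y\qquad\text{for all }k\ge2,\tag{17}$$

*where $c$ depends only on $C$, $\kappa$, $\alpha$, $\bar s_1$ and $\beta$.*

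*Proof.* Put $L=1+\bar s_1^2/\alpha$, $e_k=\xi_k-\xi^*$, $F_k=F(\xi_k)$ and $\Delta_k=\Phi(\xi_k)-\Phi(\xi^*)$. The functional $\Phi$ is strongly convex with modulus one, its gradient is $L$-Lipschitz, and $I\le G_k\le LI$. In particular,

$$\tfrac12\|e_k\|_Y^2\le\Delta_k\le\tfrac L2\|e_k\|_Y^2,\qquad\|F_k\|_Y^2\ge2\Delta_k.\tag{18}$$

*Step 1: linear convergence.* We have $-(F_k,d_k)_Y\ge\|d_k\|_Y^2$ and $-(F_k,d_k)_Y\ge\|F_k\|_Y^2/L$. By the first inequality, every step size $\tau\le3/(2L)$ passes the test in step 4 of the algorithm. So $\tau_k\ge3/(4L)$, and the second inequality gives

$$\Delta_{k+1}\le\Big(1-\frac3{8L^2}\Big)\Delta_k.\tag{19}$$

If $e_k=0$, then (16) holds. Otherwise set $t_k=\bar s_1\|e_k\|_Y/\alpha$. By (18) and (19), a dyadic interval contains $t_k$ for at most $c_L=1+\frac83L^2\log(4L)$ indices $k$.

*Step 2: iterations at regular scales.* We use Theorem 1 with

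$$z=z(\xi^*),\qquad\mathcal H=\{S^*y/\bar s_1:\ \|y\|_Y\le1\},\qquad\varepsilon=\frac{\vartheta}{6L^2}.$$

Suppose that (3) fails for $t=t_k$. Write $h=S^*e_k/\alpha\in t_k\mathcal H$, $\delta=u_k-u^*$ and $P=P(u_k)$. Then

$$\|h-\delta\|_U\le\|h\|_U\le t_k,\qquad\|\delta-Ph\|_U\le\varepsilon t_k.$$

Since $F_k=e_k+S\delta$, we obtain $e_k+d_k=G_k^{-1}S(Ph-\delta)$. Thus

$$\|e_k+d_k\|_Y\le\varepsilon L\|e_k\|_Y.\tag{20}$$

It remains to show that the full step is accepted. A direct computation gives

$$\Psi(z+h)-\Psi(z)-(u^*,h)=(z+h-u_k,\delta)+\tfrac12\|\delta\|_U^2\ge\tfrac12\|\delta\|_U^2,$$

so $2\Delta_k\ge\|e_k\|_Y^2+\alpha\|\delta\|_U^2$. As $P$ is an orthogonal projection,

$$(\delta,h-\delta)=(\delta-Ph,h-\delta)+(Ph,Ph-\delta)\le2\varepsilon t_k^2.$$

It follows that

$$(F_k,e_k)_Y=\|e_k\|_Y^2+\alpha(\delta,h)\le2\Delta_k+2\varepsilon L\|e_k\|_Y^2.$$

Together with (18), (20) and $\|F_k\|_Y\le L\|e_k\|_Y$, this yields

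$$-(F_k,d_k)_Y\le2\Delta_k+3\varepsilon L^2\|e_k\|_Y^2\le3\Delta_k.$$

On the other hand, (20) gives $\Phi(\xi_k+d_k)-\Phi(\xi^*)\le\varepsilon^2L^3\Delta_k\le\Delta_k/4$. The full step lowers $\Phi$ by at least $\frac34\Delta_k$ and is accepted. This proves (16) for the index $k$.

*Step 3: counting.* Let $0<\rho\le1$, and choose $d$ with $\bar s_{d+1}\le\rho\bar s_1/4$. Each point of $\mathcal H$ lies within $\rho/4$ of the unit ball of a fixed subspace of dimension at most $d$. A $\rho/4$-net of this ball shows that $\operatorname{cov}(\mathcal H,\rho)\le(9/\rho)^d$. By Theorem 1 and Steps 1 and 2, part a) holds with

$$N(\vartheta)=c_L(9/\rho)^d\exp(c\varepsilon^{-49}),\qquad\rho=\varepsilon^{48}/c,$$

where we may take $c\ge1$.

*Step 4: the rate.* In case b) we can take $d\le(4/\rho)^{1/\beta}$. Then $N(\vartheta)\le\exp(c_3\vartheta^{-1/\nu})$, with $c_3$ depending only on the quantities listed in b).

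Given $k$, choose $\vartheta=(2c_3/\log k)^\nu$. If $k$ is so large that $L\vartheta^2<1$, then $N(\vartheta)\le\sqrt k$. An iteration satisfying (16) multiplies $\Delta$ by at most $L\vartheta^2$, and no iteration increases $\Delta$. Therefore

$$\|e_k\|_Y\le\sqrt L\,(\sqrt L\,\vartheta)^{k-\sqrt k}\,\|e_0\|_Y.$$

The quantity $\vartheta^{-1/\sqrt k}$ is bounded in $k$, and $\|u_k-u^*\|_U\le\bar s_1\|e_k\|_Y/\alpha$. This gives (17) for large $k$. The remaining $k$ are covered by $\|e_k\|_Y\le\sqrt L\|e_0\|_Y$ after enlarging $c$. ■

None of the constants depends on the space $X$. The theorem therefore applies to a whole family of discretizations at once.

COROLLARY 2 (MESH INDEPENDENCE) *Let $\Omega\subset\mathbb R^n$ be a bounded polyhedral Lipschitz domain. Fix $C$, $\alpha>0$ and an equivalent Hilbert norm on $H^1(\Omega,\mathbb R^m)$. On a shape regular family of meshes, let $U_h$ be the piecewise linear controls with this norm. Suppose that the discrete control-to-state operators satisfy $\|S_hu\|_Y\le c_S\|u\|_{L^2}$, with $c_S$ independent of the mesh.*

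*Then both parts of Theorem 2 hold for the discrete problems, with $\nu=1/(49n)$. The numbers $N(\vartheta)$ and $c$ are the same for all meshes, all nodal bounds $\psi_h$ with nonempty admissible set, all targets and all initial guesses.*

*Proof.* By Example 2, Assumptions 1 and 2 hold with a uniform $\kappa$. The singular values of the embedding of $H^1(\Omega,\mathbb R^m)$ into $L^2(\Omega,\mathbb R^m)$ are $O(j^{-1/n})$. The min-max principle gives $s_j(S_h)\le\bar s_1j^{-1/n}$, with $\bar s_1$ independent of the mesh. ■

For the Stokes equations with Taylor–Hood elements, the bound on $S_h$ follows by testing with the discrete velocity. No acuteness condition on the mesh is required, and the discrete solutions need not converge.

REMARK 1 Part a) cannot be restated in terms of a neighborhood of $\xi^*$ whose size is independent of the data. Multiplying $\psi$, $y_d$, $u_d$ and $\xi_0$ by a positive number multiplies all iterates and errors by that number. A step violating (16), such as those in Section 6, can thus be reproduced at an arbitrarily small error. Only the number of such steps is uniformly bounded.

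## 5. Nonlinear case

For a nonlinear state equation we consider the reduced problem of minimizing $J(u)+\frac\alpha2\|u-u_d\|_U^2$ over $K$. The result in this case is local, and no uniformity is claimed. Put $\hat z(u)=u_d-\alpha^{-1}\nabla J(u)$ and

$$\hat F(u)=u-\Pi(\hat z(u)),\qquad\hat G(u)=I+\alpha^{-1}P\big(\Pi(\hat z(u))\big)\nabla^2J(u).$$

THEOREM 3 *Let Assumptions 1 and 2 hold. Let $J$ be twice continuously differentiable near a point $u^*$ with $\hat F(u^*)=0$. Suppose that $\nabla^2J(u^*)$ is compact and that $\alpha I+\nabla^2J(u^*)$ is coercive on $U$. Then the iteration $u_{k+1}=u_k-\hat G(u_k)^{-1}\hat F(u_k)$ converges locally Q-superlinearly to $u^*$.*

*Proof.* Let $u$ be close to $u^*$, and write $P=P(\Pi(\hat z(u)))$ and $H=\alpha^{-1}\nabla^2J(u)$. The equation $\hat G(u)v=b$ is equivalent to

$$(I-P)v=(I-P)b,\qquad P(I+H)Pv=Pb-PH(I-P)b.$$

By coercivity and the Lax–Milgram lemma, $\hat G(u)^{-1}$ exists and is uniformly bounded.

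Next let $0\ne e_j\to0$, and write $\hat z(u^*+e_j)=\hat z(u^*)+t_jh_j$ with $t_j=c\|e_j\|_U$. For large $c$ and $j$ we have $\|h_j\|_U\le1$. The set $\{h_j\}$ is relatively compact, since

$$t_jh_j=-\alpha^{-1}\nabla^2J(u^*)e_j+o(t_j).$$

Theorem 1, applied to this set, and the continuity of $\nabla^2J$ give

$$\hat F(u^*+e_j)-\hat G(u^*+e_j)e_j=o(\|e_j\|_U).$$

A Newton step therefore maps an error $e$ to an error $o(\|e\|_U)$, which proves the claim. ■

For distributed control of the stationary Navier–Stokes equations, smoothness and compactness hold under the assumptions of De Los Reyes and Kunisch (2009, Section 5). Indeed, the Hessian factors through the compact linearized control-to-state operator. Coercivity corresponds to their condition (SSC′).

## 6. Influence of the angle

The constants in Theorem 2 depend on $C$. We show that this is unavoidable, already for two linearly independent constraints and the unweighted $H^1$ cost. A different effect of angles, on the differentiability of sweeping processes, was found by Brokate and Christof (2025).

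Let $X$ consist of the piecewise linear functions on a uniform mesh of $[0,1]$ that vanish at $1$, with $\|\varphi\|=\|\varphi'\|_{L^2}$. Let $U=X^2$ carry the product norm, and write $u=(v,w)$. We take

$$\alpha=1,\qquad Y=\mathbb R,\qquad Su=v(0),\qquad C_\gamma=\begin{pmatrix}0&-1\\ \gamma&-1\end{pmatrix}.$$

Assumptions 1 and 2 hold with $\kappa=1$, and $S$ has rank one and norm one.

PROPOSITION 1 *For every $k\in\mathbb N$ there are a mesh, $\gamma>0$, data $\psi,u_d,y_d$ and $\xi_0\ne\xi^*$ such that Algorithm 1 satisfies*

$$|\xi_{j+1}-\xi^*|>\tfrac15|\xi_j-\xi^*|,\qquad j=0,\dots,k-1.$$

*Proof.* For $0\le i\le k$ put $r_i=4^{-i}/2$ and $a_i=4^{-i}/4$. Put $r_{k+1}=0$ and $\mu_i=r_i-r_{i+1}>0$.

Let $x_0=0,x_1,\dots,x_k$ be the first nodes. Set $\psi(x_i)=(0,\gamma a_i)$, and $\psi=+\infty$ at the other nodes. Take $y_d=0$, and define $u_d$ by $(u_d,u)=-\gamma^{-1}\sum_i\mu_iw(x_i)$. Then $\Pi(z(\xi))$ minimizes

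$$\tfrac12\|v\|^2+\tfrac12\|w\|^2+\frac1\gamma\sum_i\mu_iw(x_i)-\xi v(0)\tag{21}$$

subject to $w(x_i)\ge\gamma(v(x_i)-a_i)^+$.

For $0\le j\le k+1$, let $(v^j(\xi),w^j(\xi))$ minimize (21) subject to the equalities

$$w(x_i)=0\quad(i<j),\qquad w(x_i)=\gamma(v(x_i)-a_i)\quad(i\ge j).\tag{22}$$

This minimizer is affine in $\xi$. After elimination of $w$, the function $v^j(\xi)$ minimizes

$$\tfrac12\|v\|^2+\sum_{i\ge j}\mu_iv(x_i)-\xi v(0)+\gamma^2R_j(v),$$

where $R_j$ is a convex quadratic function independent of $\gamma$.

We let first $\gamma$ and then the mesh size tend to zero. The point evaluations at the $x_i$ have Gram matrix $(1-\max(x_i,x_{i'}))$, whose entries tend to one. Hence all the affine functions $\xi\mapsto v^j(\xi)(x_i)$ converge to $\xi-r_j$.

On $I_j=\{\xi:\ |\xi-2r_j|\le4^{-k}/8\}$, this limit is strictly less than $a_i$ for $i<j$ and strictly greater than $a_i$ for $i\ge j$. For a fine mesh and small $\gamma$, the minimizer is therefore feasible on $I_j$, with exactly the constraints (22) active. On a fixed mesh their multipliers are $\mu_i/\gamma+O(\gamma)>0$. So the minimizer equals $\Pi(z(\xi))$.

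Thus $F$ is affine on $I_j$ and tends there to $2\xi-r_j$. Its slope is the operator $G$ of Algorithm 1. Taking $j=k+1$ shows that $\xi^*\to0$.

For $j<k$, the Newton step from any point of $I_j$ ends at a point that tends to $r_j/2=2r_{j+1}$. The step is accepted, because $F$ is 2-Lipschitz and $G\to2$, so that

$$\Phi(\xi)-\Phi(\xi+d)\ge(G-1)d^2\ge\tfrac14Gd^2.$$

Starting from $\xi_0=1$, we obtain $\xi_j\to4^{-j}$ for $j\le k$, which proves the assertion. ■

## 7. Appendix

*Proof* (of Lemma 1). For each sign pattern of a vector $Cv$ with $v\ne0$, choose one vector $g$ realizing it. Let $\mathcal G$ be the set of these vectors, in a fixed order. Since $C$ is injective, $Cg\neq0$.

Start with the remainder $w=v$. For each $g$ in turn, put

$$\varphi_g(v)=\min_{i:\,(Cg)_i\ne0}\Big(\frac{(Cw)_i}{(Cg)_i}\Big)^+$$

and replace $w$ by $w'=w-\varphi_g(v)g$. The functions $\varphi_g$ are Lipschitz and vanish at $0$. In each step,

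$$(Cw)^\pm=(Cw')^\pm+\varphi_g(v)(Cg)^\pm.$$

After the step for $g$ there is an index $i$ with $(Cg)_i\neq0$ and $(Cw')_i(Cg)_i\le0$. This remains true afterwards, because later steps only move the entries of $Cw$ towards zero. The final remainder thus has a sign pattern different from that of every $g\in\mathcal G$, and must vanish. ■

*Proof* (of Lemma 2). We prove the analogous statement for any system $Bx\le b$: solvability is described by finitely many linear inequalities in $b$, and there is a Lipschitz map $Q_B$ that gives a solution whenever one exists and vanishes for $b\ge0$. The lemma is the case

$$B=\begin{pmatrix}C\\-C\end{pmatrix},\qquad b=\begin{pmatrix}\omega+w\\ \omega-w\end{pmatrix}.$$

We use induction on the number of unknowns. Without unknowns, the condition is $b\ge0$.

Write $x=(x',x_m)$. The inequalities containing $x_m$ amount to

$$\underline x(x',b)\le x_m\le\overline x(x',b).$$

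Here $\underline x$ is a maximum and $\overline x$ a minimum of finitely many linear functions, with the values $-\infty$ and $+\infty$ for empty families. Compare each lower bound with each upper bound, and keep the inequalities that do not contain $x_m$. This shows that a suitable $x_m$ exists if and only if $B'x'\le Eb$, where $E$ has nonnegative entries.

The induction hypothesis gives the linear inequalities for $b$. Define $Q_B(b)=(x',x_m)$ by

$$x'=Q_{B'}(Eb),\qquad x_m=\max\big(\underline x(x',b),\min(0,\overline x(x',b))\big).$$

This map is Lipschitz and solves the system whenever it is solvable. If $b\ge0$, then $x'=0$ and $\underline x\le0\le\overline x$, so $x_m=0$. ■

## References

BROKATE, M. and CHRISTOF, C. (2025) Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets. arXiv:2503.17740.

CHEEGER, J. (2012) Quantitative differentiation: a general formulation. *Communications on Pure and Applied Mathematics* **65**, 1641–1670.

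CHRISTOF, C., PETER, M.A. and ULBRICH, M. (2026) First- and second-order constrained optimisation for inverse homogenisation of unidirectionally varying microstructure. arXiv:2611.03372.

CHRISTOF, C. and WACHSMUTH, G. (2023a) Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control. *SIAM Journal on Control and Optimization* **61**, 1162–1186.

CHRISTOF, C. and WACHSMUTH, G. (2023b) Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems. arXiv:2308.15289.

DE LOS REYES, J.C. and KUNISCH, K. (2009) Optimal control of partial differential equations with affine control constraints. *Control and Cybernetics* **38**, 1217–1249.

HARAUX, A. (1977) How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. *Journal of the Mathematical Society of Japan* **29**, 615–631.

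HINTERMÜLLER, M., ITO, K. and KUNISCH, K. (2002) The primal-dual active set strategy as a semismooth Newton method. *SIAM Journal on Optimization* **13**, 865–888.

HINTERMÜLLER, M. and ULBRICH, M. (2004) A mesh-independence result for semismooth Newton methods. *Mathematical Programming* **101**, 151–184.

HINZE, M. and VIERLING, M. (2012) The semi-smooth Newton method for variationally discretized control constrained elliptic optimal control problems; implementation, convergence and globalization. *Optimization Methods and Software* **27**, 933–950.

KUNISCH, K. and LU, X. (2013) Optimal control for an elliptic system with convex polygonal control constraints. *IMA Journal of Numerical Analysis* **33**, 875–897.

MIGNOT, F. (1976) Contrôle dans les inéquations variationelles elliptiques. *Journal of Functional Analysis* **22**, 130–185.

PAPADOPOULOS, I.P.A. and HINTERMÜLLER, M. (2026) Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622.

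ROCKAFELLAR, R.T. (1969) The elementary vectors of a subspace of $R^N$. In: *Combinatorial Mathematics and Its Applications*. University of North Carolina Press, 104–127.

SCHRIJVER, A. (1986) *Theory of Linear and Integer Programming*. Wiley.

ULBRICH, M. (2002) Semismooth Newton methods for operator equations in function spaces. *SIAM Journal on Optimization* **13**, 805–841.

WACHSMUTH, D. (2025) A globalized inexact semismooth Newton method for strongly convex optimal control problems. arXiv:2503.21612.

WACHSMUTH, G. (2018) Pointwise constraints in vector-valued Sobolev spaces. *Applied Mathematics and Optimization* **77**, 463–497.
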